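# Nearest Neighbor Descent Converges in Near-Linear Time Under the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor descent (NN-Descent) builds a $K$-nearest-neighbor graph by starting from random lists and repeatedly replacing each list by the $K$ closest points within two steps. Its fast convergence on low-dimensional data has been an open problem: Baron and Darling analyzed a range-query surrogate, but left the algorithm itself unresolved even for uniform points on a circle. We settle this problem for lists of polylogarithmic size. For $n$ samples from a positive Hölder density on any closed smooth submanifold, and $K\ge(\log n)^{C}$, NN-Descent returns the exact $K$-nearest-neighbor graph within $\log_K n+22$ rounds. For polylogarithmic $K$, it uses $n\,\mathrm{polylog}\,n$ comparisons. The round count is sharp up to an additive constant, and we determine the radius of every list during the descent. The algorithm uses no subsampling, no prescribed radii, and no randomness after initialization.

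## 1 Introduction

Neighborhood graphs are expensive to build. Exhaustive search compares all pairs of points, so practitioners turn to heuristics. One of the most widely used is NN-Descent (Dong et al., 2011), which supplies the graph in UMAP (McInnes et al., 2018). It needs only distance comparisons and has a single parameter, the list size $K$.

The usual explanation of its success is a short calculation. Suppose each list is an independent uniform sample from a ball around its owner. Then each point sees about $K^2$ candidates, and the best $K$ lie in a much smaller ball. The difficulty is the assumption. After $t$ rounds, an edge may summarize a walk of length $2^t$ in the initial graph, and whether it survives depends on its competitors. Bounding the lists between two fixed radii does not solve this, because the gap between the bounds grows by a constant factor per round. With polylogarithmic $K$ there are about $\log n/\log\log n$ rounds, so such bounds fail long before the end.

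Baron and Darling (2019) posed the resulting *convergence problem*. For random points on a circle, they predicted that the lists shrink geometrically until they reach the true neighbors, and reported that they could not prove this for NN-Descent. They also conjectured that $\lceil 2\log_K n\rceil$ rounds suffice when the algorithm works. In this paper, we prove geometric descent and exact recovery on every closed smooth submanifold.

We make three contributions. First, we prove a convergence theorem for polylogarithmic lists, with a sharp round count (Theorem 2). Second, we give an order of revealing the sample under which the history of the algorithm depends only weakly on the unrevealed points (§4). Third, we identify a maximum principle and an expansion inequality whose errors add over the rounds instead of multiplying (App. A).

## 2 Background

*NN-Descent and its surrogates.* Dong et al. (2011) argued heuristically that list radii contract in growth-restricted metrics, and observed a cost of about $n^{1.14}$. The closest rigorous work is by Baron and Darling (2019). They obtain $O(n\log n)$ work on a homogeneous Poisson process for a different algorithm, which keeps second neighbors inside a prescribed radius and does not rank them. They also show that NN-Descent is not subquadratic on generic metrics, so some geometric assumption is necessary. Their later experiments support the bound of $2\lceil\log_K n\rceil$ rounds (Baron and Darling, 2022).

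*Search structures and manifold sampling.* Hierarchical structures give fast neighbor search under growth conditions (Karger and Ruhl, 2002). A separate literature analyzes search on a graph that has already been built (Prokhorenkova and Shekhovtsov, 2020; Indyk and Xu, 2023). Neither describes the evolution of NN-Descent. Our last step uses the fact that the largest hole in a manifold sample has radius $O((\log n/n)^{1/d})$ (Niyogi et al., 2008; Kinger et al., 2026).

## 3 Geometric Convergence Criterion

Each point $X_x$ has a label $x\in[n]$ and maintains a list $L_t(x)$ of $K$ other labels. Distances are Euclidean, and ties are broken by label.

**Definition 1 (NN-Descent).** The lists $L_0(x)$ are independent uniform $K$-subsets of $[n]\setminus\{x\}$. The undirected graph $G_t$ joins $x$ and $y$ when either lists the other at round $t$. The *candidates* of $x$ at round $t+1$ are the vertices at distance one or two from $x$ in $G_t$. The list $L_{t+1}(x)$ consists of the $K$ candidates nearest to $X_x$.

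This is the basic algorithm of Dong et al. (2011), with each initial edge offered to both of its endpoints. Lists only improve. In particular, a true $K$-nearest neighbor that becomes a candidate is never lost. A round costs $O(\sum_z\deg(z)^2)$ comparisons.

### 3.1 Convergence on manifolds

**Theorem 2 (Convergence of NN-Descent).** Let $\mathcal M$ be a compact smooth $d$-dimensional submanifold of a Euclidean space, without boundary, with $d\ge1$. Let $\mu$ be a probability measure on $\mathcal M$ whose density $f$ is positive and Hölder continuous with exponent $\gamma\in(0,1]$.

*Sampling and list size.* Draw $X_1,\dots,X_n$ independently from $\mu$, and suppose
$$(\log n)^{C_0}\le K\le n^{1/3},$$
where $C_0$ is a sufficiently large constant depending on $d$ and $\gamma$. Set $\sigma=K^{-\gamma/(100d)}$. Let $T$ be the largest integer with $4K^{T+1}\le\sigma^2n$, so that $\log_Kn-3<T\le\log_Kn-1$.

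*Convergence statement.* For all sufficiently large $n$, the following hold with probability at least $1-1/n$.

1. For every $x$ and $1\le t\le T$, the farthest member of $L_t(x)$ is at distance
$$(1\pm\sigma)\bigl(4\omega_d f(X_x)K^t\bigr)^{-1/d},$$
where $\omega_d$ is the volume of the unit $d$-ball.
2. At round $T$, every list contains only $o(K)$ of its owner's true $K$ nearest neighbors. From round $T+23$ on, every list contains all of them.
3. The first $T+23$ rounds use $O(nK^{2.1})$ comparisons in total.

**Proof sketch.** We follow the algorithm inside shrinking balls around a fixed target, revealing a point only when it falls outside the current ball. Complete proofs are in App. A.

*Step 1: dependence stays sparse.* A list depends on $O(K)$ unrevealed points. Each of these stays in the next ball with probability $1/K$, so few dependencies pass to the next round.

*Step 2: candidates are uniformly spread.* Whether $y$ is a candidate may still depend on the position of $y$ itself, because some list boundary may pass close to it. We show that few boundaries pass close to any target. For $d\ge2$, the reason is that earlier boundaries are nearly flat at the current scale and meet little of a thin annulus. For $d=1$, we use binomial anticoncentration.

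*Step 3: errors accumulate additively.* Uniform spread gives a maximum principle: the range of normalized candidate densities barely widens in a round. An expansion inequality, preserved by squaring and vertex sampling, shows that most two-step paths have distinct endpoints. The same inequality finishes the descent.

The proof uses concentration for functions that share few variables (Finner, 1992; Gavinsky et al., 2015). The expansion inequality is of Nash, or super-Poincaré, type (Wang, 2000). We show that it survives sampling by Maurey's empirical method, as used for subsampled matrices by Rudelson and Vershynin (2008) and Haviv and Regev (2016). Alternating graph squaring with sparsification is familiar from Rozenman and Vadhan (2005).

**Remark 3 (Scaling).** With $K=\lceil(\log n)^{C_0}\rceil$, the cost is $n\,\mathrm{polylog}\,n$. Whenever also $K\le n^{1/22}$, the round count is within the conjectured bound $\lceil2\log_Kn\rceil$.

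## 4 From the algorithm to a local process

Fix a deterministic target $\xi\in\mathcal M$. We define a process near $\xi$ that can be analyzed on its own. App. A.7 shows that it agrees with NN-Descent there.

**Step 1: Set the scales.** For $t\ge1$, put
$$r_t=r_t(\xi)=\bigl(4\omega_df(\xi)K^t\bigr)^{-1/d},\qquad \pi_t=\frac{4K^{t+1}}n,\qquad N=10^dK.$$
Thus $\pi_T\le\sigma^2<\pi_{T+1}$. Let $B_t\subset\mathcal M$ be the ball about $\xi$ of mass $10^d/(4K^t)$. Its radius is $(10+o(1))r_t$. Define
$$V_t=\{x:X_x\in B_t\},\qquad I_t=\{x:\|X_x-\xi\|<(1-\sigma)r_t\},$$
$$A_t=\bigl\{x:\bigl|\|X_x-\xi\|-r_t\bigr|\le\sigma r_t\bigr\},\qquad H_t=I_t\cup A_t .$$
Then $V_{t+1}\subset I_t\subset H_t\subset V_t$.

**Step 2: Run the local process.** We define a symmetric candidate indicator $c_t$ on pairs of distinct vertices of $V_t$. Set $c_1(x,y)=1$ if $x$ and $y$ are within two steps in $G_0$.

Given $c_t$, each $x\in V_t$ *lists* its $K$ nearest candidates in $V_t$, or all of them if there are fewer. Write $R_t(x)$ for the distance to the $K$th. For $x\in V_{t+1}$ and $z\in V_t$, the *link* $e_t(x,z)$ equals one if $c_t(x,z)=1$ and either

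- $z\in I_t$, or
- $z\in A_t$ and one of $x,z$ lists the other.

For distinct $x,y\in V_{t+1}$, set $c_{t+1}(x,y)=1$ if $e_t(x,y)=1$, or if $e_t(x,z)=e_t(y,z)=1$ for some $z$.

**Step 3: Reveal the sample from the outside.** Let $\mathcal F_t$ be generated by $G_0$, the set $V_t$, and the positions of all vertices outside $V_t$. Given $\mathcal F_t$, the positions of $V_t$ are independent with law $\mu(\cdot\mid B_t)$. A *placement* assigns arbitrary positions in $B_t$ to $V_t$. Each $c_t(x,y)$ is a function of the placement.

**Step 4: Record the dependence.** Let $\Gamma_t$ be the graph of pairs that are candidates under some placement, and $\Gamma_t^-$ the graph of pairs that are candidates under every placement. The *uncertain* graph is $U_t=\Gamma_t\setminus\Gamma_t^-$.

Let $D_t(x,y)$ be the set of $v\in V_t$ such that moving $v$ alone changes $c_t(x,y)$ from some placement. Put
$$D_t(x)=\bigcup_yD_t(x,y),\qquad P_t(x)=\{x\}\cup\Gamma_t(x)\cup D_t(x),\qquad Q_t(v)=\{x:v\in P_t(x)\}.$$
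These objects are determined by $\mathcal F_t$. Given $\mathcal F_t$, the candidates and the list of $x$ depend only on the positions of $P_t(x)$. Finally, at the true placement, let
$$a_t(x)=N^{-1}\sum_{y\in V_t}c_t(x,y).$$

## 5 Discussion

The theorem has three limitations. (i) The exponent $C_0$ is large and has not been optimized, and the proof does not cover fixed $K$. (ii) The dimension is fixed and the manifold has no boundary. The maximum principle needs nearby balls of equal radius to have nearly equal mass. (iii) We analyze the synchronous rule of Definition 1. Implementations that subsample lists, update asynchronously, or omit some types of two-step path need their own analysis.

Within this setting, the usual heuristic is accurate. From the first round to round $T$, each round shrinks the volume spanned by every list by a factor $(1+o(1))K$. The recall of every point then rises from $o(1)$ to one in a bounded number of rounds.

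---

**Appendix overview.** *Tools* (Apps. A.1–A.2) collects the concentration and expansion estimates. *Descent* (Apps. A.3–A.6) proves five invariants of the local process. *Completion* (App. A.7) transfers them to NN-Descent and analyzes the last rounds.

## A Proof of Theorem 2

### A.1 Notation and assumptions

| Notation | Meaning |
|---|---|
| $O(\cdot)$, $C$, $c$ | constants depending on $\mathcal M$ and $\mu$ |
| $a\lesssim b$, $a=\tilde O(b)$ | $\lvert a\rvert\le C(\log n)^jb$, with $j$ depending only on $d$ |
| w.h.p. | with probability $1-n^{-\omega(1)}$ |
| $F(x)$, $F(Z)$ | neighbors of a vertex or set in a graph $F$ |
| $\tau$, $J$ | $\tau=(\log n)^{-2}$ and $J=10d$ |

We have $T\le\log n$ and $r_{t+1}/r_t\le\sigma^{100}$. We choose $C_0$ last, so that each hidden logarithmic factor is $o(\sigma^{-0.05})$. Union bounds over polynomially many events are implicit.

Tangent coordinates give three geometric facts, uniformly for centers on $\mathcal M$ and radii $s=O(r_1)$.

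- A ball of radius $s$ centered within $O(r_1)$ of $\xi$ has mass $(1+O(\sigma^{100}))f(\xi)\omega_ds^d$.
- A shell of radius $s$ and width $\delta\le s$ has mass $O(\delta s^{d-1})$.
- On the annulus defining $A_t$, the distance from $\xi$ and the tangential direction have joint density comparable to the uniform one.

Besides the standard Chernoff, Bernstein, Freedman and Vapnik–Chervonenkis bounds, we use the following.

**Lemma 4 (Concentration).**

(a) Let $h_i\in[0,1]$ be functions of independent variables, with each variable read by at most $\Delta\ge1$ functions. Put $m=\mathbb E\sum h_i$. Then $\sum h_i=m+\tilde O(\sqrt{\Delta m}+\Delta)$ w.h.p.

(b) Fix a digraph on $V_t$ with no loops, $m$ arcs, and out-degrees at most $\Delta$. Let $S,S'\subset B_t$ have conditional probabilities $p,p'$. W.h.p., at most $\tilde O(1+p'(pm+\Delta))$ vertices in $S'$ receive an arc from a vertex in $S$.

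*Proof.* Finner's inequality states that $\mathbb E\exp(\lambda\sum h_i/\Delta)\le\prod_i(\mathbb Ee^{\lambda h_i})^{1/\Delta}$. Part (a) follows by the Chernoff argument.

For (b), binary digits of the labels give $O(\log n)$ bipartitions such that every arc goes from left to right in at least one. In each bipartition, the left vertices in $S$ have total out-degree $\tilde O(pm+\Delta)$. Their out-neighbors on the right then fall in $S'$ independently. ∎

### A.2 Expansion under sampling and squaring

Identify a graph $F$ with its adjacency matrix. Call it *$(\alpha,\beta)$-flat* if
$$\|Fu\|_2\le\alpha\|u\|_1+\beta\|u\|_2\qquad\text{for all }u\ge0.$$
Define the *overlap* $\mathrm{ov}_F(x)=\sum_y(|F(x)\cap F(y)|-1)_+$. Flatness and upper bounds on overlap pass to subgraphs. Also,
$$|F(Z)|\ge\sum_{z\in Z}|F(z)|-\mathrm{ov}_F(x)\qquad\text{for }Z\subset F(x).\tag{1}$$
In this subsection, $F$ has at most $n$ vertices and degrees at most $\Delta$. The set $W$ contains each vertex independently with probability $p$.

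**Lemma 5 (Sampling).** If $F$ is $(\alpha,\beta)$-flat and $p\Delta\ge1$, then w.h.p. the induced graph $F[W]$ is
$$\bigl((1+O(\tau))\sqrt p\,\alpha,\ \ 3p\beta+\tilde O(\sqrt{p\Delta})\bigr)\text{-flat}.$$

*Proof.* Let $\Delta(u)$ be the largest number of neighbors that any vertex has in $\operatorname{supp}u$. We claim that w.h.p., simultaneously for all $u\ge0$ and $\lambda>0$,
$$\#\{i\in W:(Fu)_i\ge\lambda\}\le(1+\tau)p\,\#\{i:(Fu)_i\ge(1-3\tau)\lambda\}+\tilde O\bigl(\Delta(u)\|u\|_2^2/\lambda^2\bigr).\tag{2}$$

Scale so that $\lambda=1$. We may assume that the left side is positive, so $\Delta(u)\|u\|_2^2\ge1$. Obtain $u'$ by deleting the coordinates of $u$ below $\tau/\Delta(u)$. Then $Fu-\tau\le Fu'\le Fu$ and $\|u'\|_1\le\Delta(u)\|u\|_2^2/\tau$.

Put $q=\tau^{-3}$, and let the $qw_j$ be independent Poisson variables with means $qu'_j$. By Poisson tail bounds and Markov's inequality, some outcome has $\|w\|_1\le2\|u'\|_1$ and
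$$\{i:(Fu)_i\ge1\}\subset S_w:=\{i:(Fw)_i\ge1-2\tau\}\subset\{i:(Fu)_i\ge1-3\tau\}.$$
Here $qw$ is a multiset of $k\lesssim\Delta(u)\|u\|_2^2$ vertices. There are at most $n^k$ multisets of size $k$. For each of them,
$$\mathbb P\bigl(|S_w\cap W|>(1+\tau)p|S_w|+k\tau^{-2}\bigr)\le(1+\tau)^{-k\tau^{-2}}.$$
A union bound proves (2).

Let $b\ge0$, $b'=b/(1-3\tau)$, and $\|u\|_2=1$. Integrate (2) against $2(\lambda-b')_+\,d\lambda$ over $[1/n,\sqrt n]$. On the left side, smaller levels contribute at most $1/n$ and larger levels contribute nothing. Hence
$$\sum_{i\in W}\bigl((Fu)_i-b'\bigr)_+^2\le(1+O(\tau))\,p\sum_i\bigl((Fu)_i-b\bigr)_+^2+\tilde O(\Delta(u)).\tag{3}$$

Now let $u\ge0$ be supported on $W$, with $Fu\neq0$. W.h.p. every such $u$ has $\Delta(u)\lesssim p\Delta$, so (3) with $b=0$ gives
$$\|(Fu)|_W\|_2\le(1+O(\tau))\sqrt p\,\|Fu\|_2+\tilde O(\sqrt{p\Delta})\|u\|_2.$$
Put $v=Fu/\|Fu\|_2$ and $g=(Fv-\alpha)_+$. Flatness gives $\|g\|_2^2=\langle Fg,v\rangle-\alpha\|g\|_1\le\beta\|g\|_2$, so $\|g\|_2\le\beta$. Applying (3) to $v$ with $b=\alpha$ yields
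$$\|Fu\|_2=\langle u,Fv\rangle\le\frac{\alpha}{1-3\tau}\|u\|_1+\bigl(2\sqrt p\,\beta+\tilde O(\sqrt\Delta)\bigr)\|u\|_2 .$$
Combine the last two displays. ∎

**Lemma 6 (Squaring).** Suppose $F$ is $(\alpha,\beta)$-flat, with $\Delta\asymp K$, $\beta\lesssim\sqrt K$ and $p\asymp1/K$. Let $\widehat F$ join the vertices at distance one or two in $F$. W.h.p., $\widehat F[W]$ is
$$\bigl((1+O(\tau))\alpha\Delta\sqrt p,\ \tilde O(\sqrt K)\bigr)\text{-flat},$$
and its overlaps are $\tilde O(\alpha^2K^3+K^{3/2})$. For large $n$, the hidden factors do not depend on the factor hidden in $\beta$.

*Proof.* Since $\widehat F\le F^2+F$ entrywise and $\|Fu\|_1\le\Delta\|u\|_1$, the graph $\widehat F$ is $(\alpha(\Delta+\beta+1),\beta^2+\beta)$-flat. Its degrees are $O(K^2)$. Lemma 5 gives the first claim, because $p\beta^2=o(\sqrt K)$.

Fix $x$, and put $Z=\widehat F(x)\cap W$ and $Y=\sum_{z\in Z}|\widehat F(z)|-|\widehat F(Z)|$. Counting pairs in $Z$ together with a common neighbor gives
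$$\mathbb EY\le p^2\|\widehat F\mathbf 1_{\widehat F(x)}\|_2^2=O(\alpha^2K^4+(\beta+1)^4).$$
Each of $O(K^2)$ Bernoulli$(p)$ variables changes $Y$ by $O(K^2)$. Freedman's inequality therefore gives $Y\lesssim\alpha^2K^4+K^{5/2}$.

W.h.p. $|Z|\le CK$, and $|\widehat F(z)\cap W|\le p|\widehat F(z)|+\tilde O(\sqrt K)$ for all $z$. A union bound over *all* sets $Z'$ of size at most $CK$ gives
$$|\widehat F(Z')\cap W|\ge p|\widehat F(Z')|-\tilde O(K^{3/2}).$$
So the overlap at $x$ is at most $pY+\tilde O(K^{3/2})$. ∎

### A.3 The invariants

We first single out vertices whose early history may be sensitive to tiny movements. For $y\in V_{s+1}$, let
$$\Pi_s(y)=P_s(y)\cup\bigcup_{z\in\Gamma_s(y)\cap A_s}P_s(z).$$
The links $e_s(y,\cdot)$ depend on no position in $V_{s+1}$ outside this set.

A *round-$s$ comparison* of $y$ consists of a vertex $z\in\Gamma_s(y)\cap A_s$ and a *rival* $w$, of one of two types:

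- $w\in\Gamma_s(y)\setminus\{z\}$, comparing $\|X_y-X_z\|$ with $\|X_y-X_w\|$;
- $w\in\Gamma_s(z)\setminus\{y\}$, comparing $\|X_z-X_y\|$ with $\|X_z-X_w\|$.

It is *close* if the two distances differ by at most $100r_{s+J}$ when $X_y$ is replaced by $\xi$. On passing from $\mathcal F_t$ to $\mathcal F_{t+1}$, we permanently *mark* $y\in V_{t+1}$ in either of these cases:

- for some $s\in[t-3,t]$, a close round-$s$ comparison of $y$ has its rival in $V_t\setminus V_{t+1}$;
- $t\ge4$ and $\Pi_{t-3}(y)\cap V_{t+1}\ne\{y\}$.

**Lemma 7 (Old links are fixed).** If $y\in V_t$ is unmarked and $s\le t-J$, then the links $e_s(y,\cdot)$ are the same under all placements of $V_t$.

*Proof.* We have $\Pi_s(y)\cap V_t=\{y\}$, so only $X_y$ can matter. For every round $j\le t-J$, all rivals lie outside $V_{j+4}$, and so no comparison of $y$ is close. Moving $y$ within $B_t$ reverses none of these comparisons.

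The only other relevant comparisons involving $y$ are made by a vertex of $V_{j+1}$, between $y$ and a vertex of $A_j$. In those, $y$ is always nearer. By induction on $j$, moving $y$ changes no link up to round $t-J$. ∎

**Proposition 8 (Invariants).** There is a constant $C_1$ such that, w.h.p., the following hold for all $t\le T$ and $x\in V_t$.

- **(I1)** $|a_t(x)-1|\le t\sigma^{1.2}$ and $|U_t(x)|\le C_1t\sigma K$.
- **(I2)** $\sum_y|D_t(x,y)|\lesssim\sigma K$, and $x\in D_t(y,z)$ for $\tilde O(\sigma K)$ pairs $y,z$.
- **(I3)** $\Gamma_t(x)$ contains $\tilde O(\sigma K)$ marked vertices.
- **(I4)** $\#\{y:y\in D_t(x,y)\}\le t\sigma^{1.4}K$. If $x$ is unmarked, then $|U_t(x)|\lesssim\sigma^{1.4}K$.
- **(I5)** $\Gamma_t$ is $(\alpha_t,\tilde O(\sqrt K))$-flat with $\alpha_t^2\le(1+O(t\tau))N\pi_t$. Its overlaps are $\tilde O((\pi_{t+1}+\sigma^2)K^2)$.

The proof is by induction on $t$ and ends in App. A.6.

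**Base case.** Generate the initial lists by ranking independent uniform variables attached to ordered pairs. This gives a coupling with $G(n,p_-)\subset G_0\subset G(n,p_+)$ w.h.p., where $p_\pm=(1+O(\sigma^3))2K/n$.

Expose a first neighborhood in $G(n,p_\pm)$, and then the edges leaving it. Since $K^2/n\le1/K$, every vertex has $(1+O(\sigma^2))4K^2$ vertices within two steps. The set $V_1$ is an independent sample at rate $10^d/(4K)$, so $a_1(x)=1+O(\sigma^2)$.

By the matrix Bernstein inequality, the adjacency matrix of $G(n,p_+)$ is within $\tilde O(\sqrt K)$ of $p_+\mathbf 1\mathbf 1^\top$ in operator norm. It is thus $(p_+\sqrt n,\tilde O(\sqrt K))$-flat, and Lemma 6 gives (I5). There are no uncertain pairs, dependencies or marks.

**Sampling facts.** Assume the invariants through $t$. By (I1), the degrees of $\Gamma_t$ and $\Gamma^-_t$ are $(1+O(t\sigma))N$. With (I2), this gives $|P_t(x)|,|Q_t(x)|\le3N$.

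We condition only on $\mathcal F_t$, which determines these bounds and all the invariants except the bound on $a_t$. That bound is used only in deterministic deductions. We drop the subscript $t$ and write $W=V_{t+1}$. A vertex of $V_t$ lies in $W$, $A$ and $H$ with probabilities $1/K$, $\Theta(\sigma)$ and $10^{-d}(1+O(\sigma))$, respectively. W.h.p., the following hold for every $x\in V_t$.

**(S1)** Each of $P(x)$ and $Q(x)$ has $\tilde O(1)$ members in $W$ and $O(\sigma K)$ members in $A$. Both $|\Gamma(x)\cap H|$ and $|\Gamma^-(x)\cap I|$ equal $(1+O(t\sigma))K$. These are Chernoff bounds.

**(S2)** For any specified set $Y\subset V_t$ of size $O(K^2)$ that is determined by the positions of $P(x)$, we have $|Y\cap W|=|Y|/K\pm\sigma^2K$. To see this, reveal $P(x)$, which has $\tilde O(1)$ members in $W$, and apply Chernoff to the remaining vertices.

**(S3)** At most $\tilde O(\sigma^2K)$ vertices $z\in A$ have $x\in D(z)$. At most $\tilde O(\sigma^2K)$ vertices $z\in\Gamma(x)\cap A$ have $D(z)\cap W\ne\emptyset$. The first claim follows from (I2) and Chernoff. For the second, apply Lemma 4(b) to the arcs $v\to z$ with $z\in\Gamma(x)$ and $v\in D(z)\setminus\{z\}$.

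**(S4)** At most $\tilde O(1)$ vertices $y\in W$ are such that $D(z,y)$ meets $W\setminus\{y\}$ for some $z\in\Gamma(x)$. Apply Lemma 4(b) to the arcs $v\to y$ with $v\in D(z,y)\setminus\{y\}$ for some such $z$. There are $O(K^2)$ arcs, with out-degrees $O(K)$.

**(S5)** For each of the sets $\Gamma^-(x)$ and $U(x)$, its count in every Euclidean ball is within $\sigma^2K$ of the expectation. This is the Vapnik–Chervonenkis bound. If $d=1$, also every arc of length $300r_{t+1}$ contains $\tilde O(1)$ members of $\Gamma(x)$. Call this event $E_x$. It depends only on the positions of $\Gamma(x)$.

**(S6)** If $t\ge2$, all but $\tilde O(1)$ vertices $y\in V_t\cap\Gamma_{t-1}(\Gamma_{t-1}(x))$ have $P_{t-1}(y)$ disjoint from $W\cup\{x\}$. Indeed, by (S1) at $t-1$, the sets $P_{t-1}(y)\cap V_t$ have total size $\tilde O(K)$. So $\tilde O(1)$ of their members lie in $W\cup\{x\}$, and each such member belongs to $\tilde O(1)$ of the sets.

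**(S7)** For any specified $\mathcal F_t$-measurable functions $g_z:B_t\to[0,2]$,
$$\sum_zc(x,z)\bigl(g_z(X_z)-\mathbb Eg_z(X_z)\bigr)=\tilde O(\sigma^{1.4}K).$$
By (I4), we may discard the terms with $z\in D(x,z)$. By (I2), at most $\sqrt K$ vertices belong to more than $\sqrt K$ of the sets $D(x,z)$. Condition on their positions and discard their own terms. The remaining terms have mean zero, and each variable is read at most $\sqrt K+1$ times. After an affine rescaling, Lemma 4(a) bounds their sum by $\tilde O(K^{3/4})$.

Apply (S7) to a grid of balls about $\xi$. For every $x\in W$, we obtain
$$(R(x)/r)^d=1/a(x)+\tilde O(\sigma^{1.4}).\tag{4}$$
These facts also hold at $t=T$. In the next three subsections we assume $t<T$, so the overlaps of $\Gamma$ are $\tilde O(\sigma^2K^2)$.

### A.4 Dependence stays sparse

**Uncertain pairs.** Let $x\in W$ and $y\in U_{t+1}(x)$. Apart from the $\tilde O(1)$ vertices $y\in\Gamma(x)$, there is $z\in\Gamma(x)\cap\Gamma(y)\cap H$ for which $e(x,z)$ or $e(y,z)$ varies over placements of $W$. There are two cases.

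- *The vertex $z$ lies in $A\cup U(x)$.* There are at most $10^{-d}(1+O(\sigma))|U(x)|+O(\sigma K)$ such $z$. By (S2), they account for at most $(1+O(t\sigma))|U(x)|+O(\sigma K)$ vertices $y$.
- *Otherwise, $D(z,y)$ meets $W$.* By (S1), (S2) and (I4), the case $y\in D(z,y)$ accounts for $o(\sigma K)$ vertices. By (S4), there are $\tilde O(1)$ others.

The constant in $O(\sigma K)$ does not depend on $C_1$, and $t^2\sigma=o(1)$. For large $C_1$, this proves the second half of (I1) at $t+1$.

**Dependencies.** We have
$$D_{t+1}(x,y)\subset W\cap\Bigl(P(x)\cup P(y)\cup\bigcup_{z\in A\cap\Gamma(x)\cap\Gamma(y)}P(z)\Bigr),$$
and this set is empty unless $y\in U_{t+1}(x)$. By (S1), each set $P(\cdot)$ contributes $\tilde O(1)$ vertices, and there are $\tilde O(\sigma K)$ pairs $(z,y)$ in the union. This proves the first half of (I2).

Conversely, suppose $v\in D_{t+1}(x,y)$. Then one of $x,y$ lies in $Q(v)\cap W$, or the two have a common neighbor in $Q(v)\cap A$. Each alternative gives $\tilde O(\sigma K)$ pairs, which proves the second half. These counts use the previous (I2) only through the bounds $|P|,|Q|\le3N$, so the hidden factors do not grow with $t$.

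**Marks.** Suppose each $\Gamma(z)$ contains at most $m$ marked vertices. By (S1) and (S2), $\Gamma_{t+1}(x)$ contains at most $(1+O(t\sigma))m+2\sigma^2K$ previously marked vertices.

To count new marks of the first type, condition on the *coarse partition* of $V_t$ into $W$, $I\setminus W$, $A$ and the rest. Positions remain independent. The set $\Gamma_{t+1}(x)$ lies in the now fixed set
$$W\cap\bigl(\Gamma(x)\cup\Gamma(\Gamma(x))\bigr),$$
which has size $O(K)$. Each of its members has $O(K^2)$ comparisons from rounds $s\in[t-3,t]$.

A rival in $V_t\setminus W$ is drawn from a region of mass at least $c\sigma K^{-3}\mu(B_s)$. Given $X_z$, a close comparison confines the rival to a shell of mass $O(K^{-10})\mu(B_s)$. So the expected number of new marks is at most one. The mark of $y$ reads only the sets $\Pi_s(y)$. By (S1) at round $s$, each vertex lies in $\Pi_s(y)$ for $\tilde O(\sigma K)$ choices of $y$. Lemma 4(a) gives $\tilde O(\sigma K)$ new marks.

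For the second type, $\Pi_{t-3}(y)$ is $\mathcal F_{t-2}$-measurable and has size $O(K^2)$. A member of $V_{t-2}$ stays in $V_t$ with probability $K^{-2}$. Hence w.h.p. $|\Pi_{t-3}(y)\cap V_t|\lesssim1$ for all $y$, an event determined by $\mathcal F_t$. Apply Lemma 4(b) to the arcs $v\to y$ with $y\in\Gamma(x)\cup\Gamma(\Gamma(x))$ and $v\in(\Pi_{t-3}(y)\cap V_t)\setminus\{y\}$. It gives $\tilde O(1)$ new marks.

Thus $m$ is replaced by $(1+O(t\sigma))m+\tilde O(\sigma K)$, where the last term does not depend on $m$. Over at most $\log n$ rounds, this proves (I3).

### A.5 Few list boundaries pass near the target

We next bound the sensitivity of an unmarked vertex $y\in V_t$. Consider a family of placements of one of two kinds.

- **(A)** Only $y$ moves. The other vertices are fixed at arbitrary positions in $B_t$.
- **(B)** The vertices of $W$ range over $B_{t+1}$, and the others have their true positions.

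A quantity *varies* if it is not constant on the family. Call $z\in A_s$ *restless* if the set of vertices of $V_{s+1}$ that it lists at round $s$ varies.

**Lemma 9 (Sensitivity).** Let $y\in V_t$ be unmarked, with $y\in W$ in case (B). Let $\chi$ be the total number of restless $z\in\Gamma_s(y)\cap A_s$ over rounds $s\ge t-J$, where $s<t$ in case (A) and $s\le t$ in case (B). Then at most $\tilde O(\chi+\sigma^2K)$ of the indicators $c_t(y,\cdot)$ vary. In case (B), the same bound holds for the links $e_t(y,\cdot)$, and $R_t(y)$ varies by $\tilde O(\chi/K+\sigma^2)r_t$.

*Proof.* Let $k_s$ and $l_s$ count the varying indicators $c_s(y,\cdot)$ and $e_s(y,\cdot)$, respectively.

For $s$ in the stated range, every placement in the family differs from the true one only on $V_{s+1}$, and there by $O(r_{s+1})$. By (S5) at round $s$, a shell about $X_y$ of radius about $r_s$ and width $\lambda r_s$ contains $\Theta(\lambda K)\pm O(\sigma^2K)$ members of each of $\Gamma_s^-(y)$ and $\Gamma_s(y)$. Hence $R_s(y)$ varies by $O(k_s/K+\sigma^2)r_s$. Membership in the list of $y$ therefore varies for $O(k_s+\sigma^2K)$ vertices. It follows that
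$$l_s=O(k_s+\chi+\sigma^2K).$$

Let $s<t$, and suppose $c_{s+1}(y,x)$ varies. By (S1) and (S6), we may discard the $\tilde O(1)$ vertices $x$ that lie in $\Gamma_s(y)$ or for which $P_s(x)$ contains a moving vertex. Any other $x$ is adjacent in $\Gamma_s$ to some $z\in\Gamma_s(y)$ that is restless or has a varying link to $y$. Each $z$ has $\tilde O(1)$ neighbors in $V_{s+1}$, so
$$k_{s+1}\lesssim l_s+\chi+1.$$
Start from $l_{t-J}=0$ (Lemma 7), or from $k_1=0$ if $t\le J$. There are at most $J=10d$ iterations. ∎

For $x\in V_t$, let
$$\mathcal H_x=\{v:|\Gamma(x)\cap\Gamma(v)|\ge\sigma K\}.$$
The overlap bound gives $|\mathcal H_x|\lesssim\sigma K$. By Chernoff, (I2) and (I3), the coarse partition w.h.p. has these properties:

- The set $\mathcal H_x$ has $\tilde O(\sigma^2K)$ members in $A$ and $\tilde O(1)$ members in $W$.
- The set $\Gamma(x)\cap A$ has $\tilde O(\sigma^2K)$ members that were marked by time $t$.
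- Each $v\notin\mathcal H_x$ lies in $P(z)$ for $\tilde O(\sigma^2K)$ vertices $z\in\Gamma(x)\cap A$.

**Lemma 10 (Boundaries).** W.h.p., for every $x\in V_t$, at most $\tilde O(\sigma^{3/2}K)$ vertices of $\Gamma(x)\cap A$ are restless for the family (B).

*Proof.* Call $z\in A$ *critical* if
$$\bigl|R(z)-\|X_z-\xi\|\bigr|\le100r_{t+1}.$$
If $D(z)\cap W=\emptyset$, the candidates of $z$ do not vary, and each moves by at most $21r_{t+1}$. Such a vertex can be restless only if it is critical at the true placement. By (S3), it suffices to count critical vertices.

Condition on the coarse partition and on the positions of $\mathcal H_x$. Discard the $\tilde O(\sigma^2K)$ vertices of $\Gamma(x)\cap A$ that are marked or lie in $\mathcal H_x$. For each remaining $z$, let $h_z$ indicate that $z$ is critical and $E_z$ holds. This function reads only $P(z)$, so each free position is read $\tilde O(\sigma^2K)$ times. By Lemma 4(a), it is enough to prove
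$$\mathbb Eh_z\lesssim\sqrt\sigma.\tag{5}$$

*The case $d\ge2$.* Fix all positions other than $X_z$, with $E_z$ true. For each tangential direction $\omega$, let $z$ move along the corresponding radial segment of the annulus. This is a family of kind (A). Let $\chi(\omega)$ be its restless count in Lemma 9.

Consider $w\in\Gamma_s(z)\cap A_s$ with $s<t$. By (S3) at round $s$, all but $\tilde O(\sigma^2K)$ such $w$ have $z\notin D_s(w)$. For these, the candidate set of $w$ does not depend on $X_z$. Then $w$ can be restless only if the segment meets one fixed sphere: the sphere about $X_w$ through the $K$th candidate of $w$ other than $z$.

On the segment, $X_z=\xi+r\omega+O(\sigma r)$. Since $\|\xi-X_w\|\ge r/(2\sigma^{100})$,
$$\|X_z-X_w\|=\|\xi-X_w\|+r\langle\omega,\nu\rangle+O(\sigma r),\qquad \nu=\frac{\xi-X_w}{\|\xi-X_w\|}.$$
The tangential part of $\nu$ has norm at least $1/2$. Meeting the sphere confines $\langle\omega,\nu\rangle$ to an interval of length $O(\sigma)$. For $d\ge2$, this has probability $O(\sqrt\sigma)$. There are $O(\sigma K)$ choices of $w$ per round, so
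$$\mathbb E_\omega\chi(\omega)\lesssim\sigma^{3/2}K.$$

Now fix $\rho\le2r$, and count the candidates of $z$ within distance $\rho$ as $z$ moves along the segment. Three sets contribute.

- The count from $\Gamma^-(z)$ changes by $O(\sigma^2K)$. This follows from $E_z$, since the balls have nearly equal mass.
- The count from members of $U(z)$ that are candidates throughout the segment changes by $\tilde O(\sigma^2K)$. Indeed, the balls differ only inside a shell of relative width $O(\sigma)$, and $|U(z)|\lesssim\sigma K$, so $E_z$ applies again.
- At most $\tilde O(\chi(\omega)+\sigma^2K)$ vertices change their candidate status, by Lemma 9.

By $E_z$, the count increases with $\rho$ near $r$ at rate at least $cK/r$, up to an error $O(\sigma^2K)$. Hence $R(z)$ varies by $\tilde O(\chi(\omega)/K+\sigma^2)r$ on the segment. The critical values of $\|X_z-\xi\|$ lie in an interval of that length, out of a total range $2\sigma r$. Averaging over $\omega$ proves (5).

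*The case $d=1$.* At least $K/2$ members of $\Gamma^-(z)\cap(I\setminus W)$ lie outside $D(z)\cup\mathcal H_x$. Fix all other positions, including $X_z$. This fixes the candidate set of $z$.

Each free vertex independently lies within distance $\|X_z-\xi\|$ of $X_z$ with probability $1/2+o(1)$. If $h_z=1$, the number of candidates within that distance is $K\pm\tilde O(1)$. This count is a constant plus a binomial variable whose atoms have mass $O(K^{-1/2})$. So $\mathbb Eh_z\lesssim K^{-1/2}$, which implies (5). ∎

A vertex that is restless at a round $s<t$ for the family (B) is also restless over all placements of $V_{s+1}$. So Lemma 10, applied at rounds $t-J,\dots,t$, bounds $\chi$ in Lemma 9. For every unmarked $y\in W$, over the family (B),
$$\#\{z:e(y,z)\text{ varies}\}\lesssim\sigma^{3/2}K,\qquad R(y)\text{ varies by }\tilde O(\sigma^{3/2})r.\tag{6}$$

**Proof of (I4).** Fix $x\in V_t$, and use the family (B). Let $Y(x)$ be the set of $y\in W$ for which some $z\in\Gamma(x)\cap\Gamma(y)\cap H$ is restless or has $e(y,z)$ varying. We distinguish three causes.

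*First, $z$ is restless.* By Lemma 10 and (S1), this accounts for $\tilde O(\sigma^{3/2}K)$ vertices $y$.

*Second, $c(y,z)$ varies.* By (I4), (S1), (S2) and (S4), this accounts for at most $(1+O(t\sigma))t\sigma^{1.4}K+2\sigma^2K$ vertices.

*Third, $z\in A$ is always a candidate of $y$, but whether $y$ lists it varies.* We discard all $y$ that arise from a pair $(z,y)$ in which $y$ was marked by time $t$, or $z\in D(y)$, or $y\in\mathcal H_x$. For each $z$, the first two conditions hold for $\tilde O(\sigma K)$ vertices $y\in\Gamma(z)$, by (I2) and (I3). Hence (S2) shows that we discard $\tilde O(\sigma^2K)$ vertices.

For a remaining pair, let $R^{-z}(y)$ be the distance to the $K$th candidate of $y$ other than $z$. It does not depend on $X_z$. By (6) and $E_y$, the third cause implies
$$\bigl|\|X_z-\xi\|-R^{-z}(y)\bigr|\lesssim\sigma^{3/2}r.$$
Given the coarse partition, this event has probability $\tilde O(\sqrt\sigma)$ and reads only $P(y)$. There are $\tilde O(\sigma K)$ pairs. Each position lies in $P(y)$ for $\tilde O(1)$ vertices $y\in W$, and each $y\notin\mathcal H_x$ is in $\tilde O(\sigma^2K)$ pairs. By Lemma 4(a), the event occurs for $\tilde O(\sigma^{3/2}K)$ pairs.

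Adding the three bounds gives $|Y(x)|\le(t+\tfrac12)\sigma^{1.4}K$.

Now let $x\in W$ and $y\in D_{t+1}(x,y)\setminus P(x)$. Moving $y$ changes $e(y,z)$ or $e(x,z)$ for some common neighbor $z$. In the second case $z$ is restless, because the candidates and list of $x$ do not change. In both cases $y\in Y(x)$. Since $|P(x)\cap W|\lesssim1$, the first half of (I4) follows.

Every member of $U_{t+1}(x)$ lies in $Y(x)$, in $\Gamma(x)$, or in $\Gamma(z)$ for some $z$ with $e(x,z)$ varying. So (6) and (S1) give the second half.

### A.6 The maximum principle

Put $a^+(z)=|\Gamma(z)|/N$ and $a^-(z)=|\Gamma^-(z)|/N$. Then $a^-(z)\le a(z)\le a^+(z)$. By (I1), (I3) and (I4),
$$\sum_{z\in\Gamma(x)}\bigl(a^+(z)-a^-(z)\bigr)\lesssim\sigma^{1.4}K.\tag{7}$$
For $z\in H$, (S5) gives
$$1/a^+(z)-O(\sigma^2)\le(R(z)/r)^d\le1/a^-(z)+O(\sigma^2).$$

Fix $x\in W$, and put $v_z=(\|X_z-\xi\|/r)^d$. Let $\rho$ be $(R(x)/r)^d$ rounded up to a multiple of $\sigma^2$. The set of vertices linked to $x$ lies between
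$$Z^-=\{z:c(x,z)=1,\ v_z\le1/a^+(z)-C\sigma^2\}$$
and
$$Z^+=\{z:c(x,z)=1,\ v_z\le\max(\rho,1/a^-(z))+C\sigma^2\}.$$
Here (I1) ensures that $Z^-\subset H$. Together with (4), it also ensures that $Z^+$ contains every candidate of $x$ in $I$.

The next candidates of $x$ therefore include $(\Gamma^-(Z^-)\cap W)\setminus\{x\}$. They are contained in $(\Gamma(Z^+)\cup\Gamma(x))\cap W$. By (1), the overlap bound and (S2),
$$\frac1K\sum_{z\in Z^-}a^-(z)-\tilde O(\sigma^2)\le a_{t+1}(x)\le\frac1K\sum_{z\in Z^+}a^+(z)+\tilde O(\sigma^2).$$

For $\lambda\le2$, we have $\mathbb P(v_z\le\lambda)=10^{-d}\lambda+O(\sigma^2)$. Apply (S7) to both sums, with a union bound over the grid of values of $\rho$. Using (7), the lower bound becomes
$$a_{t+1}(x)\ge\frac1N\sum_zc(x,z)\frac{a^-(z)}{a^+(z)}-\tilde O(\sigma^{1.4})\ge a(x)-\tilde O(\sigma^{1.4}).$$
Using (4) and (7), the upper bound becomes
$$a_{t+1}(x)\le\frac1N\sum_zc(x,z)\max\Bigl(\frac{a^-(z)}{a(x)},1\Bigr)+\tilde O(\sigma^{1.4})\le\max_{z\in V_t}a(z)+\tilde O(\sigma^{1.4}).$$
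So the range of the densities widens by less than $\sigma^{1.2}$ on each side. This proves the first half of (I1).

For (I5), first reveal $H$, and apply Lemma 5 to $\Gamma$ with $p=10^{-d}(1+O(\sigma))$. By (S1), $F=\Gamma[H]$ has degrees at most $(1+O(t\sigma))K$. Given $H$, the set $W$ is a sample from it at rate $1/(Kp)$, and $\Gamma_{t+1}\subset\widehat F[W]$. Lemma 6 gives
$$\alpha_{t+1}\le(1+O(\tau))\sqrt K\,\alpha_t,$$
with overlaps $\tilde O(K^2\pi_{t+2}+K^{3/2})$. This completes the proof of Proposition 8. ∎

### A.7 Transfer to NN-Descent and the last rounds

Apply Proposition 8 to every target in a deterministic $n^{-2}$-net of $\mathcal M$. Every sample point lies in $B_{T+1}$ for its nearest target.

**Proof of Theorem 2(1).** We show by induction that $c_t$ is the true candidate relation on $V_t$ for every target, and that each true list at round $t$ has radius $(1\pm\sigma/2)r_t(X_x)$.

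The first statement holds at $t=1$ by definition. Suppose it holds at $t$. By (4) and (I1), each $x\in V_{t+1}$ has $R_t(x)=(1\pm\sigma/4)r_t$. The ball of this radius about $X_x$ lies in $B_t$, so the local list is the true list. Taking all targets gives the second statement for every sample point.

Now let $x\in V_{t+1}$. By these radius bounds, every true edge at $x$ ends in $H_t$, and every candidate of $x$ in $I_t$ is listed. The true lists of vertices in $H_t$ lie in $B_t$, so they equal the local lists. Hence the links at $x$ are exactly its edges in $G_t$, and $c_{t+1}$ is the true candidate relation. ∎

**Proof of Theorem 2(2).** Let $r_*=r_*(\xi)=(K/(n\omega_df(\xi)))^{1/d}$. By Chernoff, the true $K$-nearest-neighbor radius of each $x$ is $(1+o(1))r_*(X_x)$. Since $(r_*/r_T)^d=\pi_T\le\sigma^2$, (S5) shows that only $O(\sigma^2K)$ true neighbors are candidates at round $T$.

For exact recovery, let $H'$ be the set of vertices within $r_T/3$ of $\xi$. Put $m=|H'|$ and $F=\Gamma_T^-[H']$. By part (1), $F\subset G_T$. Also,
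$$m\asymp K/\pi_T<K^2/\sigma^2.$$
By Chernoff, all degrees of $F$ are $(1+o(1))\Delta$, where $\Delta=\pi_Tm\asymp K$. By (I5) and Lemma 5, $F$ is $((1+o(1))\Delta/\sqrt m,\tilde O(\sqrt K))$-flat. For every nonempty $Z\subset H'$, Cauchy–Schwarz gives
$$|F(Z)|\ge\frac{\|F\mathbf 1_Z\|_1^2}{\|F\mathbf 1_Z\|_2^2}\ge(1-o(1))\Bigl(m^{-1/2}+\tilde O\bigl((K|Z|)^{-1/2}\bigr)\Bigr)^{-2}.$$
Applying this twice yields
$$|F(F(x))|\gtrsim\sigma^2m\ \text{ for all }x\in H',\qquad |F(F(Z))|\ge0.9m\ \text{ whenever }|Z|=\lceil\sigma^{-3}\rceil.\tag{8}$$

Let $V_*$ be the set of vertices within $r_*/4$ of $\xi$. Given $\mathcal F_T$ and $H'$, it is a sample from $H'$ at rate $\Theta(K/m)$. W.h.p., each $x$ has at least $\sigma^3K>\lceil\sigma^{-3}\rceil$ members of $F(F(x))$ in $V_*$.

For each $Z$ in (8), we have $|F(F(Z))\cap V_*|\ge0.8|V_*|$ except with probability $e^{-cK}$. This permits a union bound over all $n^{\lceil\sigma^{-3}\rceil}$ choices of $Z$.

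Any two vertices of $V_*$ are true $K$-nearest neighbors of each other. Once they are candidates, they list each other permanently. So in $G_{T+1}[V_*]$, each vertex reaches at least $80\%$ of $V_*$ in two steps, and the diameter is at most four. After two more rounds, all pairs in $V_*$ list each other. Taking all targets, each $x$ lists every point within $r_*(X_x)/5$ at round $T+3$.

It remains to extend this radius. We use the following fill-distance bound (Kinger et al., 2026, App. A; see also Niyogi et al., 2008). If all sufficiently small balls of radius $u$ have mass at least $\underline c\,u^d$, then some point of $\mathcal M$ is farther than $2u$ from the sample with probability at most
$$2^d(\underline c\,u^d)^{-1}e^{-n\underline c\,u^d}.$$
Thus, w.h.p., every point of $\mathcal M$ is within $o(r_*)$ of the sample.

Let $y$ be a true neighbor of $x$ at distance greater than $r_*/5$, where $r_*=r_*(X_x)$. Travel a distance $r_*/10$ along a shortest geodesic from $X_y$ toward $X_x$, and take the nearest sample point $X_z$. Geodesic and Euclidean distances agree up to a factor $1+o(1)$ at this scale. Hence
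$$\|X_z-X_y\|\le r_*/6,\qquad \|X_x-X_z\|\le\|X_x-X_y\|-r_*/20.$$
So $z$ is a true neighbor of $x$, and $z$ lists $y$. If $x$ lists $z$ in one round, then it lists $y$ in the next.

The radius within which $x$ lists all its true neighbors therefore grows by at least $r_*/20$ per round. Twenty more rounds suffice. ∎

**Proof of Theorem 2(3).** The degrees of $G_0$ are $O(K)$. For $1\le t\le T$, the degree of $x$ in $G_t$ is at most $|\Gamma_t(x)|=O(K)$, using the nearest target.

From round $T+1$ on, every list has radius $O((K/(\sigma^3n))^{1/d})$. If $m\le2K/\sigma^3$, this already holds at round $T$. Otherwise, (8) and Chernoff show that $x$ has more than $K$ candidates in the ball about $\xi$ of mass $K/(\sigma^3n)$.

Since $f$ is bounded above and below, every ball of this radius contains $O(K/\sigma^3)$ sample points. All later degrees are thus $O(K/\sigma^3)$. The degrees sum to at most $2nK$, so the total number of comparisons is
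$$O\bigl(nK^2(T+\sigma^{-3})\bigr)=O(nK^{2.1}).\qquad∎$$
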